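# Absorbed Clusters and a Critical Variance Ratio in Spectral Clustering of Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral clustering of curves has been observed to work when clusters differ in mean and to break down when they differ only in covariance. We study this phenomenon for densely observed curves, a Gaussian kernel, and a bandwidth $h$ that tends to zero at most logarithmically fast. Consider a mixture of mutually singular Gaussian processes in which each component is either *stable* or *absorbed*, as defined through the kernel degrees. We prove that the rescaled eigenvalues of the normalized graph Laplacian converge to the union of the Ornstein–Uhlenbeck spectra of the stable components. Absorbed components do not appear in the limit, although they are perfectly distinguishable from the rest. For a common mean and proportional covariances with polynomially decaying eigenvalues, we find an explicit critical variance ratio. Away from that ratio, the leading eigenvectors identify the single-linkage groups of the variances. For two Brownian motions, the Fiedler vector clusters consistently if the volatility ratio exceeds $3.7535\ldots$, and no threshold on it does so if the ratio is smaller. Finally, a doubly stochastic similarity removes the critical ratio. It clusters consistently whenever the components, Gaussian or not, satisfy a Poincaré inequality and the Bayes error under white noise of level $h$ is $o(h^2)$.

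*Key words and phrases:* Doubly stochastic matrix; functional data analysis; graph Laplacian; perfect clustering; phase transition.

## 1. Introduction

Clusters of curves can be separated in a way that has no counterpart for nondegenerate Gaussian vectors. Two Gaussian laws on a function space are either equivalent or mutually singular, and in the second case one complete curve determines its cluster without error. This happens, for example, for two Brownian motions with different volatilities. Delaigle et al. (2019) and Cuesta-Albertos and Dutta (2016) developed special procedures that achieve asymptotically perfect clustering in some singular models. It is natural to ask whether a general-purpose method does the same.

Ren et al. (2025) proposed two-stage functional data spectral clustering (TSFDSC), which smooths each curve and then applies the normalized graph Laplacian with a Gaussian kernel. They proved that smoothing has an asymptotically negligible effect on the optimal normalized cut. This leaves open whether the method finds the true clusters. In their simulations it performed well for clusters with different means, but poorly for clusters with a common mean and different covariances.

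Existing theory does not settle the question. Von Luxburg et al. (2008) proved convergence to a population operator at a fixed bandwidth. Schiebinger et al. (2015) and García Trillos et al. (2021) related the spectral embedding to the components of a mixture under small-overlap conditions, the former for a fixed kernel and the latter on finite-dimensional manifolds. Couillet and Benaych-Georges (2016) and Cohen-Steiner and de Vitis (2019) showed that suitable kernel methods detect covariance differences between high-dimensional vectors. Difficulties with clusters of unequal scale were pointed out by Nadler and Galun (2006), and for nearest neighbor classification by Hall et al. (2005). For infinite-dimensional data with a vanishing bandwidth, the closest work we know is Zhong et al. (2026). They proved pointwise convergence of a graph Dirichlet energy for a single Gaussian law, which does not determine eigenvalues or clusters.

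In this article, we determine which clusters the graph Laplacian detects. The mechanism is as follows. The total edge weight from a curve to a cluster is proportional to the likelihood of the curve under that cluster *with white noise of level $h$ added*. However, the curves visited by the random walk on the graph carry no such noise, and they are even less variable than the data. They can therefore resemble a less variable cluster more than their own. In infinite dimensions the discrepancy accumulates over a growing number of principal components, and the walk can abandon a cluster entirely.

Our contributions are threefold. First, for mutually singular Gaussian components with arbitrary means and injective covariance operators, each either stable or absorbed, we obtain the limit of every fixed eigenvalue. Second, for proportional covariances with polynomial decay, we locate the transition exactly and identify the leading eigenvectors on both sides of it. Third, we prove that a different normalization of the similarity matrix avoids absorption, under a Poincaré inequality and a condition on the Bayes error.

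The paper is organized as follows. Section 2 describes the methods and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are given in the Supplementary Materials that follow.

## 2. Main results

Let $\eta_1,\ldots,\eta_n$ be i.i.d. elements of $H=L^2[0,1]$ with law
$$P=\sum_{q=1}^Q w_qP_q,$$
where $Q$, the weights $w_q>0$ and the laws $P_q$ are fixed. The unobserved label of $\eta_i$ is $z_i$. We write $\mu(f)=\int f\,d\mu$ for a measure $\mu$, and $|u|_n=n^{-1}\sum_i|u_i|$ for $u\in\mathbb R^n$. The symbols $C$ and $\varepsilon$ denote positive constants that do not depend on $n$ or $h$ and may change from line to line.

### 2.1 Curve recovery

Each curve is observed with noise at discrete times, and a smoother produces an estimate $\widehat\eta_i$. Only the uniform accuracy of these estimates will matter. We compare curves in the $L^2$ norm, which is the Euclidean distance between spline coefficients once the basis has been orthonormalized.

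### 2.2 Functional data spectral clustering

Let $k(x,y)=\exp\{-\|x-y\|^2/(2h^2)\}$. Define $\widehat{\boldsymbol W}=(k(\widehat\eta_i,\widehat\eta_j))_{i,j\le n}$, including the diagonal, and let $\widehat{\boldsymbol D}$ be the diagonal matrix of its row sums. Let $0=\widehat\rho_1\le\widehat\rho_2\le\cdots$ be the eigenvalues of the normalized Laplacian $I-\widehat{\boldsymbol D}^{-1/2}\widehat{\boldsymbol W}\widehat{\boldsymbol D}^{-1/2}$. Let $\widehat u_1,\widehat u_2,\ldots$ be the corresponding eigenvectors of $\widehat{\boldsymbol D}^{-1}\widehat{\boldsymbol W}$. The vector $\widehat u_1$ is constant, and $\widehat u_2$ is the Fiedler vector.

The population quantities are
$$d_q(x)=\int k(x,y)P_q(dy),\qquad d=\sum_q w_qd_q,\qquad p_q=\frac{w_qd_q}{d},$$
$$R_q(x,dy)=\frac{k(x,y)P_q(dy)}{d_q(x)},\qquad T=\sum_qp_qR_q,\qquad \pi_q=\frac{d_qP_q}{P_q(d_q)}.$$
The random walk $T$ selects component $q$ with probability $p_q(x)$ and then moves according to $R_q$. The law $\pi_q$ is stationary for $R_q$.

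**Definition 2.1.** As $h\to0$, component $q$ is *stable* if $\pi_q(1-p_q)=O(h^3)$, and *absorbed* if $\pi_q(p_q)\to0$.

We also study a second similarity matrix. Let $\zeta$ be a standard white noise on $H$, independent of the data, so that $(\langle\zeta,\widehat\eta_l\rangle)_{l\le n}$ is a centered Gaussian vector whose covariance is the Gram matrix. Define
$$\widehat\Omega_{ij}=\mathrm E_\zeta\left[\frac{k(\widehat\eta_i,\widehat\eta_j)\exp(\langle\zeta,\widehat\eta_j\rangle/h)}{\sum_{l=1}^nk(\widehat\eta_i,\widehat\eta_l)\exp(\langle\zeta,\widehat\eta_l\rangle/h)}\right].\tag{2.1}$$
This is the expected posterior probability of curve $j$ after the missing white noise has been added to curve $i$. The matrix is symmetric, positive semidefinite and doubly stochastic. It is an instance of the reference-set construction of Liu et al. (2010) and Coifman and Hirn (2013), and its population version is the proximal sampler of Lee et al. (2021).

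**Algorithm 1.**

1. Compute $\widehat{\boldsymbol\Omega}$ from (2.1), using all $n$ curves.
2. Take the $Q$ leading orthonormal eigenvectors of its principal submatrix on $\widehat{\mathcal I}=\{i:\|\widehat\eta_i\|\le1/h\}$.
3. Partition the rows of the eigenvector matrix by minimizing the k-means criterion with $Q$ centers. Assign the indices outside $\widehat{\mathcal I}$ arbitrarily.

### 2.3 Theoretical results

**Assumption 2.1.** For some $a>0$, $\max_{i\le n}\|\widehat\eta_i-\eta_i\|=O_p(n^{-a})$.

**Assumption 2.2.** The laws $P_q=N(\mu_q,\Sigma_q)$ are mutually singular. Each $\Sigma_q$ is injective, with eigenvalues $\lambda_{q1}\ge\lambda_{q2}\ge\cdots$.

**Assumption 2.3.** The bandwidth satisfies $h\to0$ and $h^4\log n\to\infty$.

**Assumption 2.4.** Every component is either stable or absorbed.

Assumption 2.1 is a dense sampling condition, and $a$ may be arbitrarily small. Under Assumption 2.2, the labels could be recovered without error from complete curves if the laws were known. Assumption 2.3 keeps the most extreme curves connected to the graph. Assumption 2.4 excludes borderline cases and can be checked by Remark 2.1 below.

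Let $Q_0$ be the number of stable components. Let $\theta_1\le\theta_2\le\cdots$ list, with multiplicity, the numbers
$$\sum_j\nu_j/\lambda_{qj},\qquad q\text{ stable},$$
where $\nu$ ranges over finitely supported sequences of nonnegative integers. For each $q$, these form the spectrum of the Ornstein–Uhlenbeck operator with drift $-\Sigma_q^{-1}(x-\mu_q)$, up to sign. Note that $\theta_{Q_0}=0<\theta_{Q_0+1}$. Put $t=\lceil h^{-5}\rceil$ and $p_G=\sum_{q\in G}p_q$.

**Theorem 2.1.** *Under Assumptions 2.1–2.4, the following statements hold.*

*(i) For every fixed $l$, $\widehat\rho_l/h^2\to\theta_l$ in probability. In particular, exactly $Q_0$ eigenvalues are $o_p(h^2)$.*

*(ii) Suppose that $\{1,\ldots,Q\}$ is partitioned into $Q_0$ groups such that*
$$P_q(T^tp_G)\to1\quad\text{for every group }G\text{ and every }q\in G.\tag{2.2}$$
*Then for every group $G$ there is a vector $u\in\mathrm{span}(\widehat u_1,\ldots,\widehat u_{Q_0})$ with $n^{-1}\sum_i|u_i-1\{z_i\in G\}|\to0$ in probability.*

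**Remark 2.1.** Let $\Gamma_{qr}$ and $\sigma_{qr}$ be the mean and standard deviation of $\log(d_q/d_r)$ under $\pi_q$. Write $B_q=(\Sigma_q+h^2)^{-1}$, and let $S_q$ be the covariance of $\pi_q$. By (S.1) below,
$$2\Gamma_{qr}=\log\frac{\det(I+\Sigma_r/h^2)}{\det(I+\Sigma_q/h^2)}+\mathrm{tr}\{(B_r-B_q)S_q\}+\langle\mu_q-\mu_r,B_r(\mu_q-\mu_r)\rangle.$$
A Gaussian polynomial of degree two deviates from its mean by more than $s$ standard deviations with probability at most $Ce^{-\varepsilon s}$ (Janson, 1997, Chapter 6). Hence $q$ is stable if $\Gamma_{qr}/\{(1+\sigma_{qr})\log(1/h)\}\to\infty$ for all $r\ne q$. It is absorbed if $\Gamma_{qr}/(1+\sigma_{qr})\to-\infty$ for some $r$. The covariance operators need not commute.

We next consider clusters that differ only in variability.

**Assumption 2.5.** $P_q=N(\mu,c_q\Sigma)$ with $0<c_1<\cdots<c_Q$. The operator $\Sigma$ is injective, with eigenpairs $(\lambda_j,\psi_j)$ in decreasing order, and $j^\alpha\lambda_j\to C_0\in(0,\infty)$ for some $\alpha>1$.

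Assumption 2.5 implies Assumption 2.2, by the law of large numbers for the squared standardized scores. Define
$$\kappa_\alpha(c)=\frac{c(c-1)\{1-(2c)^{1/\alpha-1}\}}{2c-1}-\alpha(c^{1/\alpha}-1).\tag{2.3}$$
We show in Section S3 that $\kappa_\alpha$ has a unique zero $c^\star$ in $(1,\infty)$. Divide $1,\ldots,Q$ into consecutive groups by placing a break between $q-1$ and $q$ whenever $c_q/c_{q-1}>c^\star$. These are the single-linkage groups of the numbers $\log c_q$ at height $\log c^\star$.

**Theorem 2.2.** *Let Assumptions 2.1, 2.3 and 2.5 hold, and suppose that no ratio $c_q/c_{q-1}$ equals $c^\star$.*

*(i) The first component of each group is stable, and all other components are absorbed. Both conclusions of Theorem 2.1 hold, with these groups.*

*(ii) If there are two groups, then 2-medians clustering of the entries of $\widehat u_2$ recovers them with $o_p(n)$ errors.*

*(iii) If there is one group and $\lambda_1>\lambda_2$, then some threshold on $\widehat u_2$ splits the curves according to the sign of $\langle\eta_i-\mu,\psi_1\rangle$, with $o_p(n)$ exceptions. If also $Q=2$, then even the best threshold on $\widehat u_2$ misclusters a fraction at least $\min(w_1,w_2)/2-o_p(1)$.*

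The critical ratio depends only on $\alpha$. It does not depend on the mixing weights or on the choice of bandwidth within Assumption 2.3. Components whose variances are arbitrarily far apart are merged if intermediate components link them.

**Remark 2.2.** Success in part (ii) is not explained by a small normalized cut. For $Q=2$, we have $P_q(d_r)=\det\{I+(c_q+c_r)\Sigma/h^2\}^{-1/2}$, so $P_2(d_2)\ll P_2(d_1)\ll P_1(d_1)$. The population normalized cut of the true partition therefore tends to one for every ratio $c_2/c_1>1$.

Our last result concerns Algorithm 1 and does not require Gaussianity.

**Assumption 2.6.** There is a constant $C_P$ such that $\mathrm{Var}_{P_q}(f)\le C_PP_q(\|\nabla f\|^2)$ for every $q$ and every smooth function $f$ of finitely many coordinates in a fixed orthonormal basis.

This Poincaré inequality holds for Gaussian laws and is preserved by bounded changes of the log density and by Lipschitz maps. It thus permits nonconvex clusters. Let $\beta(h)$ be the Bayes error for predicting $z_1$ from $\eta_1+h\zeta$ when $P_1,\ldots,P_Q$ and the weights are known.

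**Theorem 2.3.** *Let Assumptions 2.1 and 2.6 hold. Suppose that $h\to0$, $h^{10}\log n\to\infty$ and $\beta(h)=o(h^2)$. Then, up to a permutation of labels, the fraction of curves misclustered by Algorithm 1 is*
$$O_p\big[h^{-2}\{\beta(h)+e^{-\varepsilon/h}\}\big]=o_p(1).$$

## 3. Examples

### 3.1 Differences in mean

Let $\Sigma_q=\Sigma$ be injective, and put $\Delta_{qr}^2=\langle\mu_q-\mu_r,(\Sigma+h^2)^{-1}(\mu_q-\mu_r)\rangle$. Suppose that $\Delta_{qr}^2/\log(1/h)\to\infty$ for all $q\ne r$. This allows $\|\mu_q-\mu_r\|$ to be arbitrarily small.

Under $\pi_q$, and under each law $P_qR_q^m$ with $m\ge0$, the variable $\log(d_r/d_q)$ is normal with mean $-\Delta_{qr}^2/2$ and variance at most $\Delta_{qr}^2$. Since $p_r\le C(d_r/d_q)^{1/2}$, its expectation is at most $Ce^{-\Delta_{qr}^2/8}$. Thus every component is stable, and a union bound over $t+1$ steps gives (2.2) with singleton groups. Under Assumptions 2.1 and 2.3, the leading eigenvectors identify all $Q$ clusters.

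### 3.2 Brownian motions

Let $P_1$ and $P_2$ be the laws of $B$ and $\sigma B$, where $B$ is a Brownian motion and $\sigma>1$. Here $\alpha=2$ and $c=\sigma^2$. The equation $\kappa_2(\sigma^2)=0$ reduces to $\sigma^2-3\sigma-2\sqrt2=0$, so the critical volatility ratio is
$$\sigma^\star=\frac{3+\sqrt{9+8\sqrt2}}{2}=3.7535\ldots.$$
For instance, the Fiedler vector is consistent at $\sigma=4$. At $\sigma=3$ it orders the curves by the sign of a score that is independent of the label.

Algorithm 1 has no such threshold. Under Assumption 2.5, the Bhattacharyya bound gives
$$\beta(h)\le\sum_{q<r}\prod_j\left\{\frac{2\sqrt{(c_q\lambda_j+h^2)(c_r\lambda_j+h^2)}}{(c_q+c_r)\lambda_j+2h^2}\right\}^{1/2}\le C\exp(-\varepsilon h^{-2/\alpha}),$$
because each factor with $\lambda_j\ge h^2$ is bounded away from one. Theorem 2.3 therefore applies to any distinct $c_1,\ldots,c_Q$.

## 4. Discussion

The normalized Laplacian can miss perfectly distinguishable clusters of curves, however large the sample. In the scale model, the obstruction is the mismatch between the noiseless curves and the noisy likelihood implicit in the kernel, and the similarity (2.1) corrects this mismatch.

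Several questions remain open. Our results concern dense sampling and do not cover the exactly critical ratio. The bandwidth conditions are logarithmic and have not been optimized, so we make no claim about moderate sample sizes. The rank-two simulation designs of Ren et al. (2025) motivated this work but lie outside Assumption 2.2. Finally, Theorems 2.1 and 2.2 describe the span of the eigenvectors and the rounding of the Fiedler vector. They do not assert that k-means on a particular scaling of the eigenvectors is consistent.

## Supplementary Materials

### S1. The population spectrum

Throughout Sections S1 and S2, Assumptions 2.1–2.4 hold. Put $A_q=\Sigma_q(\Sigma_q+h^2)^{-1}$, with eigenvalues $a_{qj}$, and $\Lambda_q=\log\det(I+\Sigma_q/h^2)\le C/h^2$. Completing the square, as in Zhong et al. (2026), gives
$$\begin{aligned}d_q(x)&=\exp\{-\Lambda_q/2-\langle x-\mu_q,(\Sigma_q+h^2)^{-1}(x-\mu_q)\rangle/2\},\\R_q(x,\cdot)&=N(\mu_q+A_q(x-\mu_q),\,h^2A_q),\\\pi_q&=N(\mu_q,S_q),\qquad S_q=\Sigma_q(I+A_q)^{-1}.\end{aligned}\tag{S.1}$$

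By Mehler's formula, products of Hermite polynomials in the standardized scores form an orthonormal eigenbasis of $R_q$ in $L^2(\pi_q)$. The eigenvalues are $a_q^\nu=\prod_ja_{qj}^{\nu_j}$, and $(1-a_q^\nu)/h^2\to\sum_j\nu_j/\lambda_{qj}$.

Fix $\Theta>0$. If $h$ is small and $1-a_q^\nu\le\Theta h^2$, then $\nu_j>0$ forces $\lambda_{qj}\ge1/(2\Theta)$, and $\sum_j\nu_j$ is bounded. Such indices $\nu$ therefore lie in a fixed finite set. Two facts follow. All $L^p(\pi_q)$ norms with $2\le p\le8$ are equivalent on the span of the corresponding eigenfunctions, uniformly in $h$. Also, the $l$th smallest of the numbers $(1-a_q^\nu)/h^2$, with $q$ stable, tends to $\theta_l$.

Choose disjoint Borel sets $H_q$ with $P_q(H_q)=1$. Define
$$\mathcal N(f)=P(f^2d),\qquad\mathcal K(f)=\iint k(x,y)f(x)f(y)P(dx)P(dy),$$
$$\mathcal E(f)=\mathcal N(f)-\mathcal K(f)=\tfrac12\iint k(x,y)\{f(x)-f(y)\}^2P(dx)P(dy).$$
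Define $\mathcal N_q,\mathcal K_q,\mathcal E_q$ in the same way, with $w_qP_q$ in place of $P$ and $w_qd_q$ in place of $d$. Then $\mathcal N_q(f)$ is a multiple of $\pi_q(f^2)$, and
$$\sum_q\mathcal E_q\le\mathcal E,\qquad\mathcal N_q(f)=\mathcal N(1_{H_q}\sqrt{p_q}\,f).\tag{S.2}$$
Let $\rho_1\le\rho_2\le\cdots$ be the min–max values of $\mathcal E/\mathcal N$, and put $\mathcal B(f)=\mathcal N(f)+\mathcal E(f)/h^2$.

**Lemma S1.** *If $0\le b_h\le1$ and $\pi_q(b_h)\to0$, then $\mathcal N_q(\sqrt{b_h}\,f)=o(1)\mathcal B(f)$ uniformly in $f$.*

*Proof.* Write $f=f'+f''$, where $f'$ is the projection in $L^2(\pi_q)$ on the eigenfunctions with $1-a_q^\nu\le\Theta h^2$. Then $\mathcal N_q(f'')\le\mathcal E_q(f)/(\Theta h^2)$. The Cauchy–Schwarz inequality and the equivalence of norms give $\mathcal N_q(\sqrt{b_h}f')\le C_\Theta\pi_q(b_h)^{1/2}\mathcal N_q(f)$. Let $h\to0$ and then $\Theta\to\infty$. ∎

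Write $k(x,y)=\langle\Psi(x),\Psi(y)\rangle$ with a feature map $\Psi$, and put $F_q(f)=w_q\int f\Psi\,dP_q$. Then
$$\mathcal K(f)=\Big\|\sum_qF_q(f)\Big\|^2,\qquad\|F_q(f)\|^2=\mathcal K_q(f)\le\mathcal N_q(f).$$

**Lemma S2.** *For $q\ne r$,*
$$|\langle F_q(p_qf),F_r(p_rg)\rangle|^2\le\mathcal N_q(\sqrt{1-p_q}\,f)\,\mathcal N_r(\sqrt{1-p_r}\,g).$$

*Proof.* The inner product is the integral of $f(x)g(y)$ against the measure $w_qw_rp_q(x)p_r(y)k(x,y)P_q(dx)P_r(dy)$. The first marginal of this measure is at most
$$w_qp_qw_rd_rP_q=w_q^2d_qp_rP_q\le w_q^2d_q(1-p_q)P_q.$$
The second marginal satisfies the symmetric bound. Apply the Cauchy–Schwarz inequality. ∎

**Proposition S1.** *For every $l$, $\rho_l/h^2\to\theta_l$.*

*Proof. Lower bound.* Let $q$ be absorbed, and put $\delta=\pi_q(p_q)^{1/2}$. Then $\pi_q\{p_q>\delta\}\le\delta\to0$. By Lemma S1 and (S.2),
$$\mathcal N_q(f)\le\mathcal N_q(f1\{p_q>\delta\})+\delta\mathcal N(f)=o(1)\mathcal B(f).$$
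Thus $\|F_q(f)\|^2=o(1)\mathcal B(f)$.

If $q$ is stable, Lemma S1 gives $\|F_q(f)-F_q(p_qf)\|^2=o(1)\mathcal B(f)$. For distinct stable $q$ and $r$, Lemmas S1 and S2 give $|\langle F_q(p_qf),F_r(p_rf)\rangle|=o(1)\mathcal B(f)$. Expanding $\mathcal K(f)$ and using $\mathcal E\le h^2\mathcal B$, we obtain
$$\mathcal N(f)=\mathcal E(f)+\mathcal K(f)\le\sum_{q\text{ stable}}\mathcal N_q(f)+o(1)\mathcal B(f).\tag{S.3}$$
Taking $f=1$ shows that $Q_0\ge1$.

Consider the $l-1$ eigenfunctions with the smallest values of $1-a_q^\nu$ among the stable components. Require $f$ to be orthogonal to each of them in its own space $L^2(\pi_q)$. Under these $l-1$ linear constraints,
$$\mathcal E(f)\ge\{\theta_l-o(1)\}h^2\sum_{q\text{ stable}}\mathcal N_q(f).$$
If $\mathcal E(f)\le\theta_lh^2\mathcal N(f)$, then $\mathcal B(f)\le C\mathcal N(f)$, and (S.3) shows that the last sum is at least $\{1-o(1)\}\mathcal N(f)$. In either case $\mathcal E(f)\ge\{\theta_l-o(1)\}h^2\mathcal N(f)$. The min–max principle gives the lower bound.

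*Upper bound.* Take the first $l$ eigenfunctions in the same ordering, and let $f_q$ range over the span of those belonging to component $q$. Put
$$f=\sum_{q\text{ stable}}1_{H_q}p_qf_q,\qquad\mathcal S=\sum_{q\text{ stable}}\mathcal N_q(f_q).$$
These functions $f$ form a space of dimension $l$, and $\mathcal N(f)\le\mathcal S$ by (S.2).

For $g,g'$ in the span belonging to $q$, Hölder's inequality and stability yield
$$\pi_q\{|gg'|(1-p_q)\}\le Ch^{9/4}\{\pi_q(g^2)\pi_q(g'^2)\}^{1/2}.$$
Apply this with $g=f_q$ and $g'=R_qf_q$ to get $\mathcal K_q(p_qf_q)\ge\mathcal K_q(f_q)-o(h^2)\mathcal S$. Apply it with $g=g'=f_q$, together with Lemma S2, to see that the cross terms in $\mathcal K(f)$ are $o(h^2)\mathcal S$. Therefore
$$\mathcal K(f)\ge[1-\{\theta_l+o(1)\}h^2]\,\mathcal S,\qquad\mathcal N(f)\le\mathcal S.\tag{S.4}$$
This proves the upper bound. ∎

### S2. Proof of Theorem 2.1

Let $\boldsymbol W$, $\boldsymbol D$ and $T_n=\boldsymbol D^{-1}\boldsymbol W$ be computed from the true curves, and write $\widehat T=\widehat{\boldsymbol D}^{-1}\widehat{\boldsymbol W}$. Since $\max_i\|\eta_i\|=O_p(\sqrt{\log n})$, Assumptions 2.1 and 2.3 give
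$$\max_{i,j}|\widehat W_{ij}/W_{ij}-1|=O_p(n^{-a/2}).\tag{S.5}$$
Every Rayleigh quotient of the Laplacian changes by a factor $1+o_p(1)$. It thus suffices to prove part (i) for the true curves.

*Step 1: degrees.* Let $b=1/(2\max_q\lambda_{q1})$ and $s=1+bh^2$. Since $1-sa_{qj}=(1-b\lambda_{qj})/(1+\lambda_{qj}/h^2)$, we have
$$P_q(d_q^{-s})=e^{(1+s)\Lambda_q/2}\det(I-b\Sigma_q)^{-1/2}.$$
Because $w_qd_q\le d\le1$, it follows that
$$P(1/d)\le P(d^{-s})\le e^{C/h^2}=n^{o(1)}.\tag{S.6}$$
Put $M=\exp(bh^2\log n/2)$. By Markov's inequality and Assumption 2.3,
$$nP\{nd<M\}\le n(M/n)^se^{C/h^2}\to0.$$
Also $\delta_n:=(\log n/M)^{1/2}=o(h^2)$, since $h^2\log n\gg h^{-2}$. Apply Bernstein's inequality to each row of $\boldsymbol W$, conditionally on $\eta_i$, and take a union bound. On an event $E_n$ of probability tending to one,
$$nd(\eta_i)\ge M,\qquad|D_{ii}/\{nd(\eta_i)\}-1|\le C\delta_n\qquad\text{for all }i.\tag{S.7}$$

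*Step 2: no additional small eigenvalues.* We pass to covariance operators in feature space, as in Rosasco et al. (2010). The operator $\mathcal C=\int\Psi\otimes\Psi\,d^{-1}dP$ has the same nonzero eigenvalues as $T$. These are the numbers $1-\rho_l$, so $\|\mathcal C\|=1$. Its trace is $P(1/d)$.

Let $\Phi_i=1\{nd(\eta_i)\ge M\}\Psi(\eta_i)/\sqrt{d(\eta_i)}$. Then $\|\Phi_i\|^2\le n/M$ and $\mathrm E(\Phi_i\otimes\Phi_i)\preceq\mathcal C$.

We use the following inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le L$ and $\sum_i\mathrm EZ_i^2\preceq\mathcal V$, and put $\sigma^2=\|\mathcal V\|$. Then, for $x\ge\sigma+L/3$,
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le C\,\frac{\mathrm{tr}\,\mathcal V}{\sigma^2}\exp\Big(-\frac{x^2}{2\sigma^2+2Lx/3}\Big).$$
Take $Z_i=\{\Phi_i\otimes\Phi_i-\mathrm E(\Phi_i\otimes\Phi_i)\}/n$, $L=1/M$ and $\mathcal V=\mathcal C/M$. By (S.6), $\|\sum_iZ_i\|=O_p(\delta_n)$. Hence the $l$th largest eigenvalue of $n^{-1}\sum_i\Phi_i\otimes\Phi_i$ is at most $1-\rho_l+o_p(h^2)$.

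On $E_n$, this operator has the same nonzero spectrum as the matrix with entries $W_{ij}/\{n\sqrt{d(\eta_i)d(\eta_j)}\}$. By (S.7), the eigenvalues of that matrix and of $\boldsymbol D^{-1/2}\boldsymbol W\boldsymbol D^{-1/2}$ agree up to factors $1+O(\delta_n)$. Proposition S1 now gives $\widehat\rho_l/h^2\ge\theta_l-o_p(1)$.

*Step 3: the matching bound.* Use the test space in (S.4), with a basis orthonormal for $\mathcal S$. We have $P_q(d_q)\ge e^{-C/h^2}$, and the scores standardized under $\pi_q$ have variance at most two under $P_q$. Each basis function therefore satisfies $P(f^4)\le e^{C/h^2}$.

The empirical versions of $\mathcal K$ and $\mathcal N$ on this space are V-statistics of order two. By Chebyshev's inequality, their errors are $O_p(n^{-1/2}e^{C/h^2})\mathcal S=o_p(h^2)\mathcal S$. Thus (S.4) holds for the sample, and $\widehat\rho_l/h^2\le\theta_l+o_p(1)$. This proves part (i).

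The next lemma transfers information from the population walk to the sample eigenvectors, in a norm that weights all curves equally.

**Lemma S3.** *Let $0\le\vartheta<\theta_{l+1}$. Let $g$, which may depend on $h$, satisfy $|g(x)|\le C(1+\|x\|)$. Then there is $u\in\mathrm{span}(\widehat u_1,\ldots,\widehat u_l)$ with*
$$n^{-1}\sum_i|u_i-T^tg(\eta_i)|=o_p(e^{-\vartheta h^2t}).$$

*Proof.* Identify functions with their vectors of sample values, and put $\|u\|_D^2=n^{-2}\sum_iD_{ii}u_i^2$. By the Cauchy–Schwarz inequality, (S.6) and (S.7),
$$|u|_n\le\|u\|_D\Big(\sum_iD_{ii}^{-1}\Big)^{1/2}=O_p(e^{C/h^2})\|u\|_D\tag{S.8}$$
uniformly in $u$. For any function $f$,
$$(T_nf-Tf)_i=D_{ii}^{-1}\sum_jW_{ij}\{f(\eta_j)-Tf(\eta_i)\}.$$
Given $\eta_i$, the terms with $j\ne i$ are independent and centered, with variance at most $d(\eta_i)T(f^2)(\eta_i)$. Using $D_{ii}\ge\max\{1,nd(\eta_i)/2\}$ on $E_n$, we obtain
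$$\mathrm E\big(1_{E_n}\|T_nf-Tf\|_D^2\big)\le Cn^{-1}\{P(f^2)+P(T(f^2))\}.\tag{S.9}$$

By (S.1) and Minkowski's inequality, the walk after $m$ steps from $x$ has root mean square norm at most $\|x\|+Cm$. So for $f=T^mg$ with $m\le t$, the right side of (S.9) is $O(t^2/n)$. Since $T_n$ is a contraction for $\|\cdot\|_D$, telescoping gives
$$\|T_n^tg-T^tg\|_D=O_p(t^2n^{-1/2}).$$

By (S.5), $|\widehat T-T_n|\le O_p(n^{-a/2})T_n$ entrywise, and the norms weighted by $\boldsymbol D$ and $\widehat{\boldsymbol D}$ are uniformly equivalent. Moreover, $\|g\|_D=O_p(1)$. A second telescoping gives $\|\widehat T^tg-T_n^tg\|_D=O_p(tn^{-a/2})$.

Let $u$ be the spectral projection of $\widehat T^tg$ on $\widehat u_1,\ldots,\widehat u_l$, and fix $\vartheta'\in(\vartheta,\theta_{l+1})$. The eigenvalues of $\widehat T$ are nonnegative, so part (i) gives $\|u-\widehat T^tg\|_D=O_p(e^{-\vartheta'h^2t})$. By (S.8),
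$$|u-T^tg|_n=O_p\big\{e^{C/h^2}\big(e^{-\vartheta'h^2t}+t^2n^{-1/2}+tn^{-a/2}\big)\big\}.$$
The claim follows because $h^{-2}\ll h^2t\asymp h^{-3}\ll\log n$. ∎

To prove part (ii), apply Lemma S3 with $l=Q_0$, $\vartheta=0$ and $g=p_G$. The functions $T^tp_G$ are nonnegative and sum to one over the groups. Hence (2.2) implies $\mathrm E|T^tp_G(\eta_1)-1\{z_1\in G\}|\to0$, which completes the proof. ∎

### S3. Proof of Theorem 2.2

By translation invariance we may take $\mu=0$. Write $x_j=\langle x,\psi_j\rangle$ and $J=h^{-2/\alpha}$. For $q>r$, (S.1) gives
$$\ell_{qr}(x):=\log\frac{d_q(x)}{d_r(x)}=\frac12\sum_j\Big\{b_jx_j^2-\log\frac{c_q\lambda_j+h^2}{c_r\lambda_j+h^2}\Big\},$$
where $b_j=(c_r\lambda_j+h^2)^{-1}-(c_q\lambda_j+h^2)^{-1}>0$.

*Step 1: two expectations.* The inequality $\log y\ge1-1/y$ shows that the $j$th logarithm is at least $b_j(c_r\lambda_j+h^2)$. Therefore
$$P_r(\ell_{qr})\le-\tfrac12h^2\sum_jb_j\le-\varepsilon J.\tag{S.10}$$
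The last inequality uses the indices with $h^2\le\lambda_j\le2h^2$, whose number is of order $J$.

Under $\pi_q$, the variance of $x_j$ is $c_q\lambda_j(c_q\lambda_j+h^2)/(2c_q\lambda_j+h^2)$. With $c=c_q/c_r$ and $y_j=h^2/(c_r\lambda_j)$,
$$2\pi_q(\ell_{qr})=\sum_j\Big\{\frac{c(c-1)}{(1+y_j)(2c+y_j)}-\log\frac{c+y_j}{1+y_j}\Big\}.$$
As a function of $y_j$, the summand is continuous and $O\{(1+y_j)^{-1}\}$. By dominated convergence, the sum divided by $(c_rC_0)^{1/\alpha}J$ tends to
$$\int_0^\infty\Big\{\frac{c(c-1)}{(1+u^\alpha)(2c+u^\alpha)}-\log\frac{c+u^\alpha}{1+u^\alpha}\Big\}du=I_\alpha\kappa_\alpha(c),\tag{S.11}$$
where $I_\alpha=\int_0^\infty(1+u^\alpha)^{-1}du$. To evaluate the integral, use $\int_0^\infty(v+u^\alpha)^{-1}du=I_\alpha v^{1/\alpha-1}$. Treat the first term by partial fractions, and write the logarithm as $\int_1^c(v+u^\alpha)^{-1}dv$.

This calculation also shows that
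$$\frac{\kappa_\alpha(c)}{c-1}=\frac1{I_\alpha}\int_0^\infty\frac{c\,du}{(1+u^\alpha)(2c+u^\alpha)}-\frac1{c-1}\int_1^cv^{1/\alpha-1}dv.$$
The right side is strictly increasing in $c$. Its limits at $1$ and $\infty$ are $-2^{1/\alpha-1}$ and $1/2$. Hence $c^\star$ exists and is unique, and $\kappa_\alpha(c)$ has the sign of $c-c^\star$.

*Step 2: stability and absorption.* Let the $x_j$ be independent centered normal variables with variances $\sigma_j^2\le c_Q\lambda_j$. Then $b_j\sigma_j^2\le C\lambda_j/(\lambda_j+h^2)$. These numbers are bounded, and their sum is $O(J)$. The chi-squared moment generating function gives, for small $|s|$,
$$\log\mathrm Ee^{s\ell_{qr}}\le s\,\mathrm E\ell_{qr}+Cs^2J.$$
Combining this with Step 1, we can fix $s\in(0,1)$ so that, for small $h$ and all $q>r$,
$$P_r(e^{s\ell_{qr}})\le e^{-\varepsilon J},\tag{S.12}$$
$$\pi_q(e^{-s\ell_{qr}})\le e^{-\varepsilon J}\quad\text{if }c_q/c_r>c^\star,\tag{S.13}$$
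$$\pi_q(e^{s\ell_{qr}})\le e^{-\varepsilon J}\quad\text{if }c_q/c_r<c^\star.\tag{S.14}$$
We also have $p_q\le Ce^{s\ell_{qr}}$ and $p_r\le Ce^{-s\ell_{qr}}$.

If $q$ is not the first member of its group, then (S.14) with $r=q-1$ shows that $q$ is absorbed. If $q$ is the first member, then (S.13) bounds $\pi_q(p_r)$ for $r<q$. For $r>q$, (S.12) gives $\pi_q(p_r)\le CP_q(e^{s\ell_{rq}})\le Ce^{-\varepsilon J}$, since the coordinate variances are smaller under $\pi_q$ than under $P_q$. Thus $q$ is stable.

*Step 3: the walk stays in its group.* Fix a group $G=\{q_-,\ldots,q_+\}$, and let $T_G=\sum_{q\in G}p_qR_q$. For $U(x)=\exp(\sum_j\gamma_jx_j^2)$, whenever the integral converges,
$$R_qU(x)=\prod_j(1-2\gamma_jh^2a_{qj})^{-1/2}\exp\Big(\frac{\gamma_ja_{qj}^2x_j^2}{1-2\gamma_jh^2a_{qj}}\Big).$$
This is a constant multiple of a function of the same form, with coefficients of the same signs. Since $a_{qj}$ increases with $q$, the expression increases with $q$ if all $\gamma_j\ge0$ and decreases with $q$ if all $\gamma_j\le0$. By induction on $m$,
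$$T_G^mU\le R_{q_+}^mU\quad\text{if all }\gamma_j\ge0,\qquad T_G^mU\le R_{q_-}^mU\quad\text{if all }\gamma_j\le0.$$

Let $q\in G$. The law $P_qR_{q_+}^m$ is centered Gaussian with independent coordinates, and its variances are at most those of $P_{q_+}$. Similarly, the variances of $P_qR_{q_-}^m$ are at least those of $\pi_{q_-}$. By (S.12) and (S.13), all the integrals below are finite, and
$$P_q(T_G^mp_r)\le CP_{q_+}(e^{s\ell_{rq_+}})\le Ce^{-\varepsilon J}\qquad\text{for }r>q_+,$$
$$P_q(T_G^mp_r)\le C\pi_{q_-}(e^{-s\ell_{q_-r}})\le Ce^{-\varepsilon J}\qquad\text{for }r<q_-.$$
The sum of the left sides over $r\notin G$ is the probability that the walk first selects a component outside $G$ at step $m$. Summing over $0\le m\le t$ gives $1-P_q(T^tp_G)\le Cte^{-\varepsilon J}\to0$. Thus (2.2) holds, and part (i) follows from Theorem 2.1.

*Step 4: two groups.* By part (i), an affine function $u$ of $\widehat u_2$ is within $o_p(1)$ of a group indicator in $|\cdot|_n$. Its slope is nonzero with probability tending to one, and 2-medians clustering is invariant under such transformations. The optimal 2-medians loss for $u$ is $o_p(1)$. Both groups have positive limiting proportions, so the two centers converge to $0$ and $1$. This proves part (ii).

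*Step 5: one group.* Now $\theta_2=1/(c_1\lambda_1)<\theta_3$. Let $\mathcal O$ be the cone of functions of at most linear growth that are odd in $x_1$ and nonnegative on $\{x_1>0\}$. Each $R_q$ preserves $\mathcal O$, because a normal density with positive mean is larger at $y>0$ than at $-y$. Each $p_q$ is even in $x_1$, so $T$ also preserves $\mathcal O$.

Take $g(x)=x_1$, and note that $a_{11}\ge e^{-\theta_2h^2}$. Then
$$Tg-a_{11}g=\Big(\sum_qp_qa_{q1}-a_{11}\Big)x_1\in\mathcal O.$$
By iteration, $T^tg-a_{11}^tg\in\mathcal O$. Hence $g^*=a_{11}^{-t}T^tg$ has the sign of $x_1$ and satisfies $|g^*(x)|\ge|x_1|$.

Lemma S3, with $l=2$ and $\vartheta=\theta_2$, provides an affine function $u$ of $\widehat u_2$ with $|u-g^*|_n=o_p(1)$. The first score has a fixed continuous distribution, so $u_i$ and $\langle\eta_i,\psi_1\rangle$ have the same sign for all but $o_p(n)$ indices.

For any other threshold on $\widehat u_2$, one side contains $\{u_i>0\}$ or $\{u_i<0\}$. Each of these sets contains asymptotically half of every cluster. This proves part (iii). ∎

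### S4. Proof of Theorem 2.3

Assumption 2.6 implies exponential concentration of Lipschitz functions (Ledoux, 2001, Chapter 3). Applying this to the norms of finite-dimensional projections and passing to the limit gives
$$P\{\|x\|>s\}\le Ce^{-\varepsilon s}.\tag{S.15}$$

Let $\mathbb W$ be the law of the coordinate sequence of $h\zeta$. The law of $x+h\zeta$ has density $e_x(v)=\exp\{\langle x,v\rangle/h^2-\|x\|^2/(2h^2)\}$ with respect to $\mathbb W$. Put
$$e_i=e_{\eta_i},\qquad\bar e=\int e_x\,P(dx),\qquad\bar e_n=n^{-1}\sum_ie_i,\qquad\Xi(x,y)=\int\frac{e_xe_y}{\bar e}\,d\mathbb W.$$
When computed from the true curves, (2.1) becomes $\Omega_{ij}=\int e_ie_j/(n\bar e_n)\,d\mathbb W$. This representation shows that the matrix is symmetric, positive semidefinite and doubly stochastic.

The softmax map is Lipschitz from $\ell^\infty$ to $\ell^1$, with a constant free of $n$. Also, $\max_i\|\eta_i\|=O_p(\log n)$ by (S.15), and $\mathrm E_\zeta\max_l|\langle\zeta,\widehat\eta_l-\eta_l\rangle|=O_p(n^{-a}\sqrt{\log n})$. Thus the largest absolute row sum of $\widehat{\boldsymbol\Omega}-\boldsymbol\Omega$ is $O_p(n^{-a/2})$. By symmetry,
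$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op}=O_p(n^{-a/2}).\tag{S.16}$$

*Step 1: the population gap.* Suppose that a random vector $X$ satisfies a Poincaré inequality with constant $C_P$, and let $V=X+h\zeta$. Then
$$\mathrm{Var}[\mathrm E\{f(X)\mid V\}]\le\frac{C_P}{C_P+h^2}\mathrm{Var}\{f(X)\}.\tag{S.17}$$
This is the chi-squared contraction of Chen et al. (2022). Indeed, with $f_s=\mathrm E\{f(X)\mid X+\sqrt s\zeta\}$, the derivative of $\mathrm{Var}(f_s)$ is $-\mathrm E\|\nabla f_s\|^2$, and $X+\sqrt s\zeta$ has Poincaré constant at most $C_P+s$. Conditioning on finitely many coordinates of $V$ and using martingale convergence extends (S.17) to $X\sim P_q$ on $H$.

Now let $V=\eta_1+h\zeta$, and suppose that $P_q(f)=0$ for every $q$. The quadratic form of $\Xi$ on $L^2(P)$ equals $\mathrm E[\mathrm E\{f(\eta_1)\mid V\}^2]$. Conditioning also on $z_1$ can only increase it. By (S.17),
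$$\iint\Xi(x,y)f(x)f(y)P(dx)P(dy)\le\frac{C_P}{C_P+h^2}P(f^2).\tag{S.18}$$

*Step 2: approximation of $\bar e$.* Jensen's inequality gives $\bar e(v)\ge\exp\{\langle\mathrm E\eta_1,v\rangle/h^2-\mathrm E\|\eta_1\|^2/(2h^2)\}$. A Gaussian integration then yields
$$\Xi(x,x)\le\exp\{C(1+\|x\|^2)/h^2\}.\tag{S.19}$$
Choose $\varepsilon_0>0$ so small that $\Xi(x,x)\le n^{1/2}$ on the ball $\|x\|\le\varepsilon_0h\sqrt{\log n}$, for large $n$.

Split $\bar e_n-\bar e$ into the contributions from inside and outside this ball. Bound the $L^1(\mathbb W)$ norm of the first by its $L^2$ norm with weight $1/\bar e$, whose expected square is at most $n^{-1/2}$. Bound the second by (S.15). This gives
$$\mathrm E\int|\bar e_n-\bar e|\,d\mathbb W\le n^{-1/4}+Ce^{-\varepsilon h\sqrt{\log n}}.\tag{S.20}$$

Let $\mathcal A=\{v:\bar e_n(v)\ge(1-h^3)\bar e(v)\}$ and $\mathcal I=\{i:\|\eta_i\|\le2/h\}$. By the Cauchy–Schwarz inequality, (S.19) and (S.20),
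$$\max_{i\in\mathcal I}\int_{\mathcal A^c}e_i\,d\mathbb W\le e^{C/h^4}\Big(h^{-3}\int|\bar e_n-\bar e|\,d\mathbb W\Big)^{1/2}=o_p(h^2).\tag{S.21}$$
Here we used $h\sqrt{\log n}\gg h^{-4}$.

*Step 3: the sample gap.* Let $u$ be supported on $\mathcal I$. We have $u^\top\boldsymbol\Omega u=\int(\sum_iu_ie_i)^2/(n\bar e_n)\,d\mathbb W$. On $\mathcal A^c$, bound the integrand by $\sum_iu_i^2e_i$. Then (S.21) gives, uniformly in $u$,
$$u^\top\boldsymbol\Omega u\le\frac1{(1-h^3)n}\sum_{i,j}u_iu_j\Xi(\eta_i,\eta_j)+o_p(h^2)\|u\|^2.$$

The matrix $(n^{-1}\Xi(\eta_i,\eta_j))_{i,j\in\mathcal I}$ has the same nonzero spectrum as $n^{-1}\sum_i\Phi_i\otimes\Phi_i$, where now $\Phi_i=1\{i\in\mathcal I\}e_i/\sqrt{\bar e}\in L^2(\mathbb W)$. Since $\|\Phi_i\|^2\le e^{C/h^4}=n^{o(1)}$, this operator is within $O_p(n^{-1/3})$ of its expectation in Hilbert–Schmidt norm.

The expectation has the same nonzero spectrum as the compression of $\Xi$ to functions supported on $\{\|x\|\le2/h\}$. By (S.18), its $(Q+1)$th eigenvalue is at most $C_P/(C_P+h^2)$.

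With probability tending to one, $\widehat{\mathcal I}\subset\mathcal I$. Interlacing and (S.16) then show that the $(Q+1)$th largest eigenvalue of the submatrix in Algorithm 1 is at most $1-\varepsilon h^2$, with probability tending to one.

*Step 4: cluster indicators and rounding.* Pointwise minimization gives
$$u^\top(I-\boldsymbol\Omega)u=\min_g\sum_i\int(u_i-g)^2e_i\,d\mathbb W.$$
Take $u_i=1\{z_i=q\}$, and let $g$ be the indicator that the Bayes classifier returns $q$. This shows that $u^\top(I-\boldsymbol\Omega)u=O_p\{n\beta(h)\}$.

By (S.15), the complement of $\widehat{\mathcal I}$ has $O_p(ne^{-\varepsilon/h})$ elements. Since $0\preceq I-\boldsymbol\Omega\preceq I$, the restriction $\bar u$ of $u$ to $\widehat{\mathcal I}$ satisfies
$$\bar u^\top(I-\widehat{\boldsymbol\Omega})\bar u=O_p(nh^2\Delta_n),\qquad\Delta_n=h^{-2}\{\beta(h)+e^{-\varepsilon/h}\}.$$
The error in (S.16) has been absorbed into the exponential term.

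Let $\boldsymbol Z$ contain the $Q$ normalized restricted indicators, and let $\boldsymbol U$ contain the eigenvectors used in Algorithm 1. By Step 3, $\|(I-\boldsymbol U\boldsymbol U^\top)\boldsymbol Z\|_F^2=O_p(\Delta_n)$. Hence $\|\boldsymbol U-\boldsymbol Z\boldsymbol O\|_F^2=O_p(\Delta_n)$ for some orthogonal matrix $\boldsymbol O$.

We finish with the rounding argument of Lei and Rinaldo (2015). The matrix $\boldsymbol Z\boldsymbol O$ has $Q$ distinct rows, at mutual distances at least $\sqrt{2/n}$. By optimality, the matrix $\bar{\boldsymbol U}$ of fitted k-means centers satisfies
$$\|\bar{\boldsymbol U}-\boldsymbol Z\boldsymbol O\|_F\le2\|\boldsymbol U-\boldsymbol Z\boldsymbol O\|_F.$$
Thus only $O_p(n\Delta_n)=o_p(n)$ rows of $\bar{\boldsymbol U}$ are at distance $1/\sqrt{2n}$ or more from the corresponding rows of $\boldsymbol Z\boldsymbol O$. Among the remaining indices, every true cluster is represented, and different clusters receive different centers. As there are only $Q$ centers, the two partitions coincide on these indices. Adding the indices outside $\widehat{\mathcal I}$ completes the proof. ∎
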